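# On the Cost of Small Weights in the Method of Weighted Centers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strictly feasible pair of a convex quadratic program, or of a monotone linear complementarity problem, lies on a weighted trajectory. Let its weights be $w_1\le\dots\le w_n$, with $\sum w_i^2=n$. The method of den Hertog, Roos and Terlaky follows the trajectory in $O(\sqrt n/w_1)$ iterations per halving of the duality gap. We show that the smallest weight can be replaced by
$$\bar\pi=\tfrac12w_1+\tfrac14w_2+\dots+2^{-n}w_n .$$
With $\ell=1+\log(\sqrt n/w_1)$, a predictor-corrector method of order $\lceil\ell\rceil$ needs $O(\ell^4\sqrt n/\bar\pi)$ iterations per halving. The $k$ smallest weights, however small, cost only a factor $O(k2^k\ell^2)$.

For monotone linear complementarity problems this is sharp up to powers of $\ell$, for every weight vector. On a suitable problem, any method that stays in the usual narrow neighborhood and moves along polynomial arcs of degree $d$ needs $\Omega(\sqrt n/(d\bar\pi))$ arcs for the first halving.

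## 1. INTRODUCTION

Path-following methods for convex quadratic programming (QP) and monotone linear complementarity problems (LCP) usually start near the central path. Weighted trajectories remove this requirement, since one of them passes through any strictly feasible pair. Den Hertog, Roos and Terlaky [7] follow that trajectory in $O(\sqrt n/\pi)$ iterations per halving of the duality gap, where $\pi$ is the smallest weight.

This bound treats a point with one tiny product $x_iz_i$ like a point at which half of the products are tiny. We ask whether the two are equally bad, and more generally how the cost of following the trajectory depends on the whole weight vector. Four lines of earlier work bear on the question.

1. *Weighted path-following.* Weighted trajectories were studied by Megiddo [11]. Polynomial methods based on them were given by Roos and den Hertog [18] and in [7]. The bounds known to us for following a fixed trajectory, when polynomial in $n$, grow like a power of $1/\pi$. The target-following methods of Jansen, Roos, Terlaky and Vial [8] depend only logarithmically on $\pi$ if they first leave the trajectory and move to the central path.

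2. *Higher order methods.* Power series steps along weighted trajectories are due to Monteiro, Adler and Resende [16], and the adaptive predictor-corrector scheme to Mizuno, Todd and Ye [14]. Mohammad-Nezhad, Sampourmahani and Terlaky [15] recently used the ramification of weighted paths at their limit point to accelerate local convergence.

3. *Algebraic methods.* Dedieu, Malajovich and Shub [1] and De Loera, Sturmfels and Vinzant [2] view the central paths of all sign patterns of a linear program as one algebraic curve. They bound its curvature by degrees, which can be exponential in $n$.

4. *Difficult examples.* Megiddo and Shub [12] showed that trajectories starting near the boundary can pass close to exponentially many vertices. Deza, Nematollahi and Terlaky [3] bent the central path in the same way by repeating redundant constraints. Murty [17] and Fathi [4] gave exponential examples for complementary pivoting.

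Our algorithm combines the known steps of the second group. The new part is the analysis. We show that the large weights confine the analytic continuation of the trajectory. Over a complex disc whose radius is set by the $(k+1)$-st smallest weight, the trajectory can reach only the $2^k$ branches that belong to sign changes of the $k$ lightest coordinates. Jensen's formula then bounds the number of branch points.

As a result, if a bounded number of weights are tiny and the rest are bounded below by a constant, the bound $O(\sqrt n/\pi)$ drops to $O(\sqrt n\,\ell^2)$. For a general weight vector, the worst case cost of one halving over all monotone LCPs is $\sqrt n/\bar\pi$ up to powers of $\ell$. These results concern methods that stay near the given trajectory. They do not improve the complexity of solving QP by other means.

Section 2 gives the problem and the algorithm. Section 3 estimates a single iteration, and Section 4 studies the trajectory for complex parameter values. The upper bounds, valid for both QP and LCP, are proved in Section 5. Section 6 contains the lower bounds for LCP and weaker counterparts for QP.

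## 2. QP, LCP AND WEIGHTED TRAJECTORIES

Consider the problem
$$\text{(QP)}\qquad \min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\},$$
with $Q$ symmetric positive semidefinite, and put
$$\mathcal F=\{(x,z):\ Ax=b,\ A^Ty-Qx+z=c\text{ for some }y\}.$$
This is an $n$-dimensional affine subspace of $\mathbb R^{2n}$. Its direction space $\mathcal L$ satisfies
$$\Delta x^T\Delta z\ge0\qquad\text{for all }(\Delta x,\Delta z)\in\mathcal L. \tag{1}$$
Only these two properties are used in Sections 2–5. They also hold for the monotone LCP, where $\mathcal F=\{z=Mx+c\}$ and $M+M^T$ is positive semidefinite.

Products, quotients, powers and functions of vectors are taken componentwise. The all one vector is $e$, norms are Euclidean, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The complexifications of $\mathcal F$ and $\mathcal L$ are $\mathcal F_{\mathbb C}$ and $\mathcal L_{\mathbb C}$.

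A positive pair $(x^0,z^0)\in\mathcal F$ is given. It is known that for each $v>0$ there is then exactly one positive pair in $\mathcal F$ with $xz=v$ (see [6, 10]). Define
$$\beta^0=\frac{(x^0)^Tz^0}{n},\qquad w=\sqrt{x^0z^0/\beta^0},\qquad W=\operatorname{diag}(w).$$
Thus $\|w\|=\sqrt n$. We number the coordinates so that $w_1\le\dots\le w_n$, and write
$$\pi=w_1,\qquad \kappa=\frac{\sqrt n}{\pi},\qquad \ell=1+\log\kappa,\qquad \bar\pi=\sum_{j=1}^n2^{-j}w_j .$$

The *weighted trajectory* consists of the positive pairs $T(\beta)\in\mathcal F$ with $xz=\beta w^2$, for $\beta>0$. The proximity of a pair $P=(x,z)$ to it is measured as in [7]:
$$\delta(P,\beta)=\frac{\|Wr\|}{\pi},\qquad\text{where}\quad xz=\beta w^2(e+r).$$
We call $r$ the *residual*, and use the same definition for complex $P$ and $\beta\ne0$. Note that $\|r\|\le\delta$. Throughout, $\alpha=1/50$.

We also consider the length of one halving in the metric of the unweighted logarithmic barrier,
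$$\Lambda(\mu)=\int_{\mu/2}^{\mu}\|(\log T)'(\beta)\|\,d\beta .$$

Search directions are obtained by solving, for $g=(p,q)$, the linear system
$$Pg=(xp,zq)\in\mathcal L_{\mathbb C},\qquad p+q=f. \tag{2}$$
For such pairs $Wg$ means $(Wp,Wq)$.

For a positive $P\in\mathcal F$, let $P(t)$ be the analytic curve in $\mathcal F$ with $P(0)=P$ and $x(t)z(t)=(1-t)xz$. Let $P_d(t)$ be its Taylor polynomial of degree $d$. Comparing coefficients shows that $P_d$ is obtained from $d$ systems (2) with the same matrix.

**Algorithm (PCW)**

**Input:** a positive pair $(x^0,z^0)\in\mathcal F$, an order $d\ge1$ and an accuracy $0<\epsilon<\beta^0$.

**begin**

- Let $P=(x^0,z^0)$ and $\beta=\beta^0$.
- **while** $\beta>\epsilon$ **do**
  - Let $\gamma$ be the largest number in $[0,\frac12]$ such that $\delta(P_d(t),(1-t)\beta)\le\alpha$ for all $t\in[0,\gamma]$.
  - Let $P=P_d(\gamma)$ and $\beta=(1-\gamma)\beta$.
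  - Solve (2) with $f=\beta w^2/(xz)-e$, and let $P=P(e+g)$.

**end**

An iteration needs two matrix factorizations and a line search on a univariate polynomial inequality. We assume exact arithmetic and an exact line search.

## 3. ESTIMATES FOR ONE ITERATION

**LEMMA 1.** *Let $\delta(P,\beta)\le\alpha$, and let all coordinates of $P$ have arguments in $[-\frac12,\frac12]$. Then (2) has a unique solution, and $\|Wg\|\le2.9\|Wf\|$.*

**PROOF.** Apply (1) to the real and imaginary parts of $Pg$. This gives
$$\operatorname{Re}\sum_i\bar x_iz_i\,\bar p_i(f_i-p_i)\ge0 .$$
We have $\operatorname{Re}(\bar x_iz_i)\ge\frac12|x_iz_i|$, because $\cos1>\frac12$. With $V=\operatorname{diag}(|xz|^{1/2})$, the Cauchy–Schwarz inequality yields $\|Vp\|\le2\|Vf\|$. The same holds for $q$. Hence
$$\|Wg\|\le2\sqrt2\,\sqrt{\frac{1+\alpha}{1-\alpha}}\;\|Wf\|\le2.9\|Wf\| .$$
This proves uniqueness, and existence follows since $\dim\mathcal L=n$. □

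**LEMMA 2.** *Let $P\in\mathcal F_{\mathbb C}$ have all arguments in $[-\frac14,\frac14]$ and residual $r$ at $\beta$. Suppose that $\|Wr\|\le\alpha\pi$ and $\|Wr'\|\le\alpha\pi$. Then there is a point $P\exp(g)\in\mathcal F_{\mathbb C}$ with residual $r'$ at $\beta$ and*
$$\|g\|\le3\|W(r'-r)\|/\pi\le0.12 .$$
*The vector $g$ depends holomorphically on $(P,r,r')$, and it is real when these are real.*

**PROOF.** Put $r_t=(1-t)r+tr'$ for $0\le t\le1$. Starting at $P$, solve the differential equation in which the logarithmic derivative of the point is the solution of (2) with $f=(r'-r)/(e+r_t)$. The point stays in $\mathcal F_{\mathbb C}$ and has residual $r_t$.

As long as its arguments lie in $(-\frac12,\frac12)$, Lemma 1 bounds the norm of the logarithmic derivative by
$$\frac{2.9}{1-\alpha}\,\frac{\|W(r'-r)\|}{\pi}\le\frac{3\|W(r'-r)\|}{\pi}\le0.12 .$$
So the arguments stay below $0.37$ in absolute value, and the solution exists up to $t=1$. The vector field is holomorphic and is real for real data, which gives the last assertion. □

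**LEMMA 3.** *If $P\in\mathcal F$ is positive and $\delta(P,\beta)\le\alpha$, then the corrector step gives a positive pair with $\delta\le\alpha/10$. Along the whole step, $\delta\le\alpha$.*

**PROOF.** Here $f=-r/(e+r)$, so $\|Wg\|\le3\alpha\pi$ and positivity is preserved. The residual of $P(e+tg)$ is $(1-t)r+t^2(e+r)pq$. Furthermore,
$$\|W(e+r)pq\|\le(1+\alpha)\frac{\|Wg\|^2}{2\pi}\le\frac{\alpha\pi}{10}.\qquad\square$$

We shall use the following implication twice:
$$\delta(P,\beta)\le\frac{\alpha}{10},\quad\|W\varepsilon\|\le\frac{\alpha\pi}{4}\quad\Longrightarrow\quad\delta(P(e+\varepsilon),\beta)\le\alpha. \tag{3}$$
Indeed, expanding the products gives the bound $\alpha/10+(1+\alpha)(\alpha/2+\alpha^2/16)<\alpha$.

Call $\rho\in(0,\frac1{10}]$ *admissible at* $\beta>0$ if there is a holomorphic curve $G(t)=G(0)\exp(g(t))$ in $\mathcal F_{\mathbb C}$, defined for complex $|t|<\rho$, such that $G(0)$ is positive and
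$$\|g(t)\|\le\tfrac14,\qquad\delta(G(t),(1-t)\beta)\le\alpha .$$
Any smaller positive number is then admissible as well.

**LEMMA 4.** *Let $\rho$ be admissible at $\beta$. Then:*

*(a) $\|(\log T)'(\beta)\|\le1/(2\rho\beta)$.*

*(b) For a positive $P\in\mathcal F$ with $\delta(P,\beta)\le\alpha/10$, the step length satisfies $\rho/\gamma\le2+64(\kappa\rho)^{1/(d+1)}$.*

**PROOF.** Let $P$ be as in (b). Apply Lemma 2 to $G(t)$, taking for $r'$ the residual of $P$ at $\beta$. We obtain a holomorphic curve on $|t|<\rho$ with products $(1-t)xz$. Its value at $0$ is positive, and therefore equals $P$. So this curve continues $P(t)$, and
$$P(t)=P\exp(h(t)),\qquad h(0)=0,\qquad\|h(t)\|\le\tfrac14+0.24<\tfrac12 .$$
For $P=T(\beta)$, Cauchy's estimate of $h'(0)$ gives (a).

The vector $h'(t)$ solves (2) at $P(t)$ with $f=-e/(1-t)$. By Lemma 1, $\|Wh'(t)\|\le4\sqrt n$. Hence $\|W(\exp(h(t))-e)\|\le6\sqrt n\rho$ on the disc.

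Write $P_d(t)=P(t)(e+\varepsilon(t))$. For $0\le t\le\rho/2$, Cauchy's estimates of the Taylor coefficients give
$$\|W\varepsilon(t)\|\le\exp(\tfrac12)\cdot12\sqrt n\,\rho\,(t/\rho)^{d+1}\le20\sqrt n\,\rho\,(t/\rho)^{d+1}.$$
This is at most $\alpha\pi/4$ when $(t/\rho)^{d+1}\le1/(4000\kappa\rho)$. Part (b) follows from (3), since $\sqrt{4000}<64$. □

## 4. THE TRAJECTORY FOR COMPLEX PARAMETER VALUES

It remains to show that large radii are admissible at most parameter values. Fix $k\in\{0,\dots,n-1\}$. The indices in $L=\{1,\dots,k\}$ are called *light*, and those in $H=\{k+1,\dots,n\}$ *heavy*.

If $T(\mu)=(\hat x,\hat z)$, the scaling $(x,z)\mapsto(wx/\hat x,\,wz/\hat z)$, $\beta\mapsto\beta/\mu$ preserves (1), $\delta$ and admissibility. So in this section we assume that $T(1)=(w,w)$. We work on the disc
$$\mathbb D=\{\beta\in\mathbb C:\ |\beta-1|<R\},\qquad R=\frac{w_{k+1}}{2\sqrt n}\le\frac12 .$$

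We use Minty's coordinates [13], $s=(x+z)/2$ and $u=(x-z)/2$. They also underlie smoothing methods; see [9] for a recent use. By (1),
$$\mathcal F=\{u=K_0(s-w)\}$$
for a real matrix $K_0$ with $\|K_0\|\le1$.

The other branches of the trajectory may be arbitrarily far away. To bound them, we put
$$\eta=10^{-4}\kappa^{-5},\qquad K=(1-\eta)K_0,$$
and study the perturbed system
$$u=K(s-w),\qquad s^2-u^2=\beta w^2,\qquad s\in\mathbb C^n,\quad\beta\in\mathbb D. \tag{4}$$
The perturbation occurs only in the analysis. For a solution of (4), write
$$x=s+u=w\sqrt\beta\exp(\zeta),\qquad z=s-u=w\sqrt\beta\exp(-\zeta),$$
and put $\phi=\operatorname{Im}\zeta$ and $\theta=\arg\beta$. On $\mathbb D$ we have $|\sin\theta|<R$, and so $|\theta|<30^\circ$.

**LEMMA 5.** *Every solution of (4) satisfies:*

*(a) $\sum_iw_i^2\sin^2\phi_i\le n\sin^2(\theta/2)$.*

*(b) $\|s\|+\|u\|\le7\sqrt n/\eta$, and $|\operatorname{Re}\zeta_i|=O(\ell)$ for all $i$.*

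**PROOF.** Since $K$ is a real contraction,
$$0\le\|\operatorname{Im}s\|^2-\|\operatorname{Im}u\|^2=\sum_i\operatorname{Im}x_i\operatorname{Im}z_i=|\beta|\sum_iw_i^2\left(\sin^2\tfrac\theta2-\sin^2\phi_i\right).$$
This is (a). Next, for any $s\in\mathbb C^n$ and $u=K(s-w)$,
$$\|s\|\le\|u\|+\Big(\sum_i|s_i^2-u_i^2|\Big)^{1/2},\qquad\|u\|\le(1-\eta)(\|s\|+\sqrt n). \tag{5}$$
For a solution of (4), this gives $\|s\|\le3\sqrt n/\eta$ and $\|u\|\le4\sqrt n/\eta$. Consequently $\exp|\operatorname{Re}\zeta_i|\le10\kappa/\eta$. □

By (a) and the choice of $R$,
$$\sum_{i\in H}\sin^2\phi_i\le\tfrac14. \tag{6}$$
Thus $\cos\phi_i$ never vanishes for a heavy index. Call a solution *principal* if $\cos\phi_i>0$ for all $i\in H$. The principal solutions form an open and closed subset of the set of all solutions $(\beta,s)$. We also record that
$$|s_i|^2-|u_i|^2=|\beta|w_i^2\cos2\phi_i>0\qquad\text{whenever }\sin^2\phi_i\le\tfrac14. \tag{7}$$

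We need a standard fact on finite holomorphic maps (see [5, Chapter 5] and [19, Chapter 15]). A proper holomorphic map $\Phi:\mathbb C^n\to\mathbb C^n$ is a finite branched covering. If a function is holomorphic near $\Phi^{-1}(v_0)$, then its product over the fiber $\Phi^{-1}(v)$, taken with multiplicities, is holomorphic for $v$ near $v_0$.

**LEMMA 6.** *There is a set $\Sigma\subset\mathbb D$, without accumulation points in $\mathbb D$, with the following properties.*

*(a) The principal solutions form an unbranched covering of $\mathbb D\setminus\Sigma$ with $2^k$ sheets.*

*(b) The disc $|\beta-1|\le R/2$ contains $O(k2^k\ell)$ points of $\Sigma$.*

*(c) Every $\beta\in\Sigma$ has $|\operatorname{Im}\beta|\ge1/(3\kappa)$.*

**PROOF.** The map $\Phi(s)=s^2-(K(s-w))^2$ is proper by (5). Its Jacobian is $2J$, where $J=S-UK$, $S=\operatorname{diag}(s)$ and $U=\operatorname{diag}(u)$.

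At every solution, the matrix $\Theta=S_H^{-1}U_H$ has norm less than one, by (6) and (7). So $J_{HH}=S_H(\mathrm{Id}-\Theta K_{HH})$ is invertible. The Schur complement formula gives
$$\psi:=\frac{\det J}{\det J_{HH}}=\det(S_L-U_LK'),$$
where
$$K'=K_{LL}+K_{LH}(\mathrm{Id}-\Theta K_{HH})^{-1}\Theta K_{HL}.$$
For $k=0$ this means $\psi=1$.

We claim that $\|K'\|\le1-\eta$. Given $a_L\in\mathbb C^k$, put $a_H=(\mathrm{Id}-\Theta K_{HH})^{-1}\Theta K_{HL}a_L$ and $a'=Ka$. Then $a'_L=K'a_L$ and $a_H=\Theta a'_H$. Hence
$$\|a'_L\|^2\le(1-\eta)^2(\|a_L\|^2+\|a_H\|^2)-\|a'_H\|^2\le(1-\eta)^2\|a_L\|^2 ,$$
as claimed. With Lemma 5(b), we obtain $|\psi|\le(7\sqrt n/\eta)^k$.

At $\beta=1$ all solutions are real, by Lemma 5(a). For each sign vector $\sigma$, the map
$$s\mapsto\sigma\sqrt{(K(s-w))^2+w^2}$$
is a strict contraction of $\mathbb R^n$. So there is exactly one solution for each sign vector, and $2^k$ of them are principal. At these solutions $|s_i|\ge\pi$ and $|u_i|<|s_i|$, and therefore
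$$|\psi|\ge\pi^k\,|\det(\mathrm{Id}-S_L^{-1}U_LK')|\ge(\pi\eta)^k.$$
In particular, they have multiplicity one.

Let $F(\beta)$ be the product of $\psi$ over the principal solutions at $\beta$, with multiplicities. Apply the quoted fact to the function that equals $\psi$ near the principal points of a fiber and $1$ near its other points. This shows that $F$ is holomorphic on $\mathbb D$. Replacing $\psi$ by the constant $2$ shows that the number of factors is constant, and hence equal to $2^k$.

Let $\Sigma$ be the zero set of $F$. Outside $\Sigma$, the implicit function theorem gives (a). By Jensen's formula, the number of zeros in (b) is at most
$$\log_2\frac{\sup_{\mathbb D}|F|}{|F(1)|}\le k2^k\log_2\frac{7\kappa}{\eta^2}=O(k2^k\ell).$$

Finally, suppose that $|\theta|\le1/\kappa$. Then Lemma 5(a) gives $\sin^2\phi_i\le\frac14$ for every $i$. By (7), $J=S(\mathrm{Id}-S^{-1}UK)$ is invertible, so $\beta\notin\Sigma$. Since $|\beta|\ge\frac12$ and $|\theta|<30^\circ$ on $\mathbb D$, part (c) follows. □

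On $\mathbb D\setminus\Sigma$, define
$$E(\beta)=\sum_{\text{principal sheets}}\ \sum_{i\in L}|\zeta_i'(\beta)|^2 .$$

**LEMMA 7.** *The area integral of $E$ over $|\beta-1|\le R/2$ is $O(k2^k\ell^2)$.*

**PROOF.** Let $\Psi$ be the corresponding sum of the terms $(\operatorname{Re}\zeta_i)^2$. Its Laplacian is $2E$, and $0\le\Psi=O(k2^k\ell^2)$ by Lemma 5(b). Being bounded, $\Psi$ extends subharmonically across $\Sigma$.

Take a smooth function $\chi\ge0$ with compact support in $\mathbb D$, equal to $1$ on the smaller disc, and with second derivatives $O(R^{-2})$. Then
$$2\int\chi E\le\int\Psi\,\nabla^2\chi=O(\sup\Psi).\qquad\square$$

The next proof subdivides an interval according to its distance from the branch points, as in Yomdin's analytic parametrizations [20].

**LEMMA 8.** *The interval $I_0=[1-R/8,\,1]$ can be divided into $O(1+k2^k\ell^2)$ intervals, the length of each being admissible at all of its points.*

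**PROOF.** *Avoiding the branch points.* For an interval $I$, let $\mathbb D_I$ and $\mathbb D'_I$ be the open discs about its midpoint $m_I$ with radii $2|I|$ and $\frac32|I|$. Starting with $I_0$, bisect every interval for which $\mathbb D_I$ meets $\Sigma$. All these discs lie in $|\beta-1|\le R/2$.

By Lemma 6(c), the process stops after $O(\ell)$ levels. On each level, a point of $\Sigma$ lies in at most four discs. By Lemma 6(b), there are therefore $O(1+k2^k\ell^2)$ final intervals.

If $I\ne I_0$ is final and $\beta\in\mathbb D'_I$, then
$$\tfrac12|I|\le\operatorname{dist}(\beta,\Sigma)\le6|I| .$$
The upper bound holds because the parent of $I$ was bisected. Thus a point lies in only a bounded number of the final discs $\mathbb D'_I$. Writing $E_I$ for the integral of $E$ over $\mathbb D'_I$, we get from Lemma 7
$$\sum_IE_I=O(k2^k\ell^2). \tag{8}$$

*Bounding the derivative.* For real $\beta$, the contraction argument of Lemma 6 gives a unique positive solution $\tilde T(\beta)=(x,z)$ of (4), continuous in $\beta$. For a final interval $I$, this solution continues holomorphically to $\mathbb D_I$ by Lemma 6(a). Choose $\zeta$ to be real on $I$. Then (6) and continuity give $\|\operatorname{Im}\zeta_H\|\le1$ on $\mathbb D_I$.

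Let $|\beta-m_I|\le|I|$. The gradient estimate for harmonic functions gives $\|\zeta_H'(\beta)\|=O(1/|I|)$. The mean value inequality gives $\|\zeta_L'(\beta)\|^2=O(E_I/|I|^2)$. Taking the factor $\sqrt\beta$ into account, we obtain
$$\|(\log\tilde T)'(\beta)\|\le V_I:=C\left(\frac{1+\sqrt{E_I}}{|I|}+\sqrt n\right) \tag{9}$$
with an absolute constant $C\ge2$.

*Removing the perturbation.* We show that $\rho_I=1/(8V_I)$ is admissible at every $\beta\in I$. The pair $\tilde T(\beta)$ satisfies
$$(x-w)^T(z-w)=\|s-w\|^2-\|u\|^2\ge0 ,$$
so $w^T(x+z)\le2n$. Hence $\|\tilde T(\beta)\|\le2\pi\kappa^2$. Since $xz=\beta w^2$, every coordinate is at least $\pi/(4\kappa^2)$.

For $|t|<\rho_I$, inequality (9) gives
$$\big\|\log\big(\tilde T((1-t)\beta)/\tilde T(\beta)\big)\big\|\le\tfrac18.$$
So $\tilde T((1-t)\beta)$ has norm at most $3\pi\kappa^2$, and its coordinates have modulus at least $\pi/(5\kappa^2)$. With $u$ taken at this point, put
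$$G(t)=\tilde T((1-t)\beta)+\frac{\eta}{1-\eta}(u,-u)=\tilde T((1-t)\beta)\,(e+\varepsilon(t)).$$
Then $G(t)\in\mathcal F_{\mathbb C}$, and
$$\|W\varepsilon(t)\|\le\sqrt n\cdot2\eta\cdot15\kappa^4=0.003\,\pi\le\alpha\pi/4 .$$
By (3), $\delta(G(t),(1-t)\beta)\le\alpha$. Also $G(0)$ is positive and $\|\log(G(t)/G(0))\|\le\frac18+0.01<\frac14$. So $\rho_I$ is admissible.

*Counting.* Divide each final interval $I$ into $\lceil8V_I|I|\rceil$ equal parts. By (8) and $\sqrt{E_I}\le1+E_I$, the total number of parts is $O(1+k2^k\ell^2+\sqrt nR)$. The last term can be dropped, because
$$(2\sqrt nR)^2=w_{k+1}^2\le\frac{n}{n-k}\le k+1.\qquad\square$$

## 5. CONVERGENCE ANALYSIS OF ALGORITHM (PCW)

Put
$$B=\min_{0\le k<n}\ (1+k2^k\ell^2)\,\frac{\sqrt n}{w_{k+1}} .$$
The term $k=0$ is the bound $\kappa=\sqrt n/\pi$ of [7], so $1\le B\le\kappa$.

**THEOREM 1.** *For every convex QP or monotone LCP, every strictly feasible starting pair and every $\mu>0$, the following hold.*

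*(a) The interval $[\mu/2,\mu]$ can be divided into $O(B)$ intervals $I$ such that $|I|/\mu$ is admissible at all points of $I$.*

*(b) $\Lambda(\mu)=O(B)$.*

*(c) $B=O(\ell^4\sqrt n/\bar\pi)$.*

**PROOF.** Choose $k$ attaining $B$. Apply Lemma 8 after scaling at each of the points $\mu_j=\mu(1-R/8)^j$. Only $O(1/R)$ of these points are needed to reach $\mu/2$. An interval $I$ obtained at $\mu_j$ has $|I|/\mu_j$ admissible, and hence also $|I|/\mu$. This proves (a).

By Lemma 4(a), each of these intervals contributes at most $1$ to $\Lambda(\mu)$. This proves (b).

For (c), let $m=\lceil\log_2\kappa\rceil+2$. The terms of $\bar\pi$ with $j>m$ sum to at most $2^{-m}\sqrt n\le\pi/4\le\bar\pi/2$. So some $j\le m$ has $2^{-j}w_j\ge\bar\pi/(2m)$. Taking $k=j-1$ gives $B\le m^2\ell^2\sqrt n/\bar\pi$. □

**THEOREM 2.** *Algorithm (PCW) keeps $P$ positive and $\delta\le\alpha$ along all its steps. It stops with $x^Tz\le(1+\alpha)n\epsilon$ after*
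$$O\!\left(B^{\frac d{d+1}}\,\kappa^{\frac1{d+1}}\left\lceil\log_2\frac{\beta^0}{\epsilon}\right\rceil\right)$$
*iterations. For $d\ge\ell$, this is $O(B\lceil\log_2(\beta^0/\epsilon)\rceil)$.*

**PROOF.** The products $x_iz_i$ stay positive along a predictor arc, so the pair stays positive. By Lemma 3, every iteration starts with $\delta\le\alpha/10$. The bound on the final gap follows from $x^Tz=\beta(n+w^TWr)$.

Take the partition of Theorem 1(a), with intervals $I_1,\dots,I_N$, and put $\rho_j=|I_j|/\mu$. An iteration starting in $I_j$ decreases $\beta$ by at least $\gamma\mu/2$. By Lemma 4(b), at most $5+128(\kappa\rho_j)^{1/(d+1)}$ iterations start there. Since $\sum\rho_j=\frac12$, concavity bounds the sum of these numbers by
$$5N+128\,N^{\frac d{d+1}}\kappa^{\frac1{d+1}} .$$
Now use $N=O(B)$ and $B\le\kappa$, and sum over the halvings. For $d\ge\ell$, the factor $\kappa^{1/(d+1)}$ is bounded. □

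The algorithm does not need to know $k$. Two consequences are worth stating.

1. Suppose that all but a bounded number of the weights are bounded below by a constant. Then a halving takes $O(\sqrt n\,\ell^2)$ iterations for $d=\lceil\ell\rceil$. Already the first order method takes only $O(\ell\sqrt{n/\pi})$.

2. Suppose that all but $O(\log n)$ of the weights are at least $n^{-O(1)}$. Then, for $d=\lceil\ell\rceil$, the number of iterations is polynomial in $n$, $\log(1/\pi)$ and $\log(\beta^0/\epsilon)$.

## 6. SHARPNESS OF THE BOUNDS

We construct problems by prescribing each $u_j$ as an affine function of $s_{j+1},\dots,s_n$. The nonzero linear parts will be unit vectors with disjoint supports. Thus $u=Ks+u^0$, where $K$ is now strictly upper triangular and $\|K\|\le1$. This is a monotone LCP with the unit upper triangular matrix $M=(\mathrm{Id}-K)(\mathrm{Id}+K)^{-1}$. Its trajectory is computed recursively from
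$$s_j=\sqrt{u_j^2+\beta w_j^2}.$$
The starting pair is $T(1)$.

We say that a continuous function on $[\frac12,1]$ has *$N$ swings of amplitude* $a>0$ if it is alternately $\ge a$ and $\le-a$ at $N+1$ increasing points. Either sign may come first. We say that a continuous curve of positive pairs $P(t)\in\mathcal F$ *follows the first halving* if $\delta(P(t),\beta(t))\le\alpha$ for a continuous $\beta(t)$ running from $1$ to $\frac12$.

**LEMMA 9.** *Suppose that, along the trajectory, $u_1$ has $N$ swings of amplitude $hw_1$, where $h\ge1$. Then $\Lambda(1)\ge2N\log(2h)$. A curve that follows the first halving and consists of polynomial arcs of degree at most $d$ has at least $N/d$ arcs.*

**PROOF.** Put $\zeta_1=\frac12\log(x_1/z_1)$, so that $u_1=w_1\sqrt\beta\sinh\zeta_1$. Then $\zeta_1$ has $N$ swings of amplitude $\log(2h)$, which gives the length bound.

By Lemma 2 with $r'=0$, a positive pair with $\delta(P,\beta)\le\alpha$ satisfies $\|\log(P/T(\beta))\|\le3\alpha$. So $x_1-z_1$ changes sign at least $N$ times along the curve. Each arc accounts for at most $d$ of these changes. □

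Three building blocks are used. Each produces a signal, which becomes the value of $u$ at a coordinate of smaller index.

1. *Source.* Put $u_i=0$ for all $i$ in a set $H$. Then $\sum_{i\in H}w_is_i/\|w_H\|=\|w_H\|\sqrt\beta$. After a constant is subtracted, this has one swing of amplitude $\|w_H\|/7$.

2. *Fold.* Let $u_j$ have $N$ swings of amplitude $a>w_j$. Then $s_j\ge a$ at the $N+1$ extreme points, and $s_j\le w_j$ at the zeros of $u_j$ between them. So $s_j-(a+w_j)/2$ has $2N$ swings of amplitude $(a-w_j)/2$. A chain of folds has the matrix of Murty's example [17], up to signs.

3. *Square.* Let $w_i=w_j=1$ and $u_i=0$, and let $u_j$ have $N$ swings of amplitude $a\le1$. The function $(s_j-s_i)/\sqrt2$ vanishes at the zeros of $u_j$. At the extreme points it is at least $(\sqrt{1+a^2}-1)/\sqrt2\ge a^2/4$. After $a^2/8$ is subtracted, it has $2N$ swings of amplitude $a^2/8$. For any other common value of $w_i$ and $w_j$, the same holds with amplitudes measured in that unit.

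**THEOREM 3.** *For every weight vector $w$, there are a monotone LCP and a starting pair with weights $w$ such that $\Lambda(1)=\Omega(\sqrt n/\bar\pi)$. Following the first halving on this problem takes $\Omega(\sqrt n/(d\bar\pi))$ polynomial arcs of degree at most $d$.*

**PROOF.** The identity $\log x+\log z=\log(\beta w^2)$ always gives $\Lambda(1)\ge\sqrt{n/2}\,\log2$. So both claims are trivial when $\sqrt n<16\bar\pi$.

Otherwise, let $m\ge1$ be the largest integer with $2^m\le\sqrt n/(8\bar\pi)$. The weights with index at most $m$ sum to at most $2^m\bar\pi\le\sqrt n/8$. Hence $m<n$, and $H=\{m+1,\dots,n\}$ has $\|w_H\|^2\ge63n/64$.

A source on $H$ gives $u_m$ one swing of amplitude $a_m=\sqrt n/8$. Fold successively at $m,m-1,\dots,2$. The amplitudes satisfy $2^{-(j-1)}a_{j-1}=2^{-j}a_j-2^{-j}w_j$. Since $2^{-m}a_m\ge\bar\pi$, it follows that
$$2^{-j}a_j\ge\sum_{i\le j}2^{-i}w_i\qquad(1\le j\le m).$$
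So every fold is valid, and $a_1\ge w_1$. The number of swings of $u_1$ is $2^{m-1}>\sqrt n/(32\bar\pi)$. Lemma 9 completes the proof. □

Theorems 1–3 determine the worst case cost of a halving over monotone LCPs, for every $w$, up to powers of $\ell$. They also show when the bound $\sqrt n/\pi$ is of the right order: if the $\lceil\log_2\kappa\rceil$ smallest weights are at most $2\pi$, then $\bar\pi\le3\pi$.

The factor $\ell^2$ in the length bound is needed even for a single small weight.

**THEOREM 4.** *Let $n\ge400$ and $k\ge1$. Let $w_1=\dots=w_k=\pi\le16^{-k}/n$, and let the other weights be equal to each other. Assume that*
$$k+\log_2n+2\log_2\log(1/\pi)\le n/2 .$$
*Then some monotone LCP has a trajectory with these weights and $\Lambda(1)=\Omega(2^k\ell^2\sqrt n)$.*

**PROOF.** The common large weight $\omega$ lies in $[1,\sqrt2]$. We measure amplitudes in units of $\omega$, and put $\varrho=\pi/\omega$. Let $m,m'\ge0$ be the largest integers with
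$$2^m\le\sqrt n/20,\qquad 8^{-2^{m'}}\ge\varrho^{1/4}.$$
Then $2^m>\sqrt n/40$ and $\frac1{17}\log(1/\varrho)\le2^{m'}\le\log(1/\pi)$. In particular, $k+m+2m'\le n/2$.

Use the last $n-k-m-2m'$ coordinates as a source. Its amplitude is at least $\sqrt n/10$. Apply $m$ folds at coordinates of large weight. Each halves $a+1$, so the amplitude is then at least $1$.

Next apply $m'$ squares, starting from $a=1$. Each squares $a/8$, so the amplitude is then at least $8\varrho^{1/4}$.

Feed this signal into $u_k$, and fold at $k,\dots,2$. Each of these folds halves $a+\varrho$. Since $2^{-k}\ge\varrho^{1/4}$, the final amplitude is at least $16\varrho^{1/2}-\varrho\ge\varrho^{1/2}$.

Thus Lemma 9 applies with $N=2^{m+m'+k-1}$ and $h=\varrho^{-1/2}$. The claim follows because $\ell\le2\log(1/\varrho)$. □

For these weights, Theorem 1(b) is therefore sharp up to a factor $O(k)$. The matrices constructed so far are not symmetric. The last theorem gives the counterparts that we can prove for QP. Its second part uses a symmetrization in the spirit of Fathi [4].

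**THEOREM 5.** *(a) The length bounds of Theorems 3 and 4 also hold for convex QPs with $2n$ variables and weights $(w,w)$.*

*(b) For every $n\ge5$, there are a convex QP with $n$ variables and a starting pair with $\ell=O(n^2)$ whose first halving has length $\Omega(2^n)$. Hence Theorem 1(b) fails, even for QP, if the base $2$ in the definition of $B$ is replaced by a smaller constant.*

**PROOF.** For (a), consider the convex QP
$$\min\{x^T(Mx+c):\ z-Mx=c,\ x\ge0,\ z\ge0\}.$$
On the feasible set, its weighted barrier function is $\sum_i(x_iz_i-\beta w_i^2\log(x_iz_i))$. This is minimal exactly when $xz=\beta w^2$. So the primal trajectory of the QP is $T(\beta)$.

For (b), take the LCP of Theorem 3 with $w_1=\dots=w_{n-1}=2^{-n}$. Here $\bar\pi\le2^{1-n}\sqrt n$, so $u_1$ has $N>2^{n-6}$ swings of amplitude $w_1$. For $0<\tau<1$, put
$$D=\operatorname{diag}(\tau^{n-1},\dots,\tau,1),\qquad\Gamma=D^{-1}M^TD-\mathrm{Id}.$$
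Since $M$ is unit upper triangular and $\|M\|\le2n$, we have $\|\Gamma\|\le2n^2\tau$.

Fix $\beta\in[\frac12,1]$, and let $\mathcal C$ be the compact convex set of vectors $v=\beta w^2(e+r)$ with $\|Wr\|\le\alpha\pi$. By Lemma 2, the positive pair $(x(v),z(v))$ with products $v$ depends continuously on $v\in\mathcal C$, and its logarithm is within $3\alpha$ of $\log T(\beta)$. By the recursive construction of $T$, its coordinates are at most $2^{O(n)}$. So, for $\tau=2^{-Cn}$ with a large absolute constant $C$, the map
$$v\mapsto\beta w^2-x(v)\,(\Gamma z(v))$$
sends $\mathcal C$ into itself.

At a Brouwer fixed point we have $x\,(M^TDz)=\beta Dw^2$. This says that $x$ lies on the trajectory of
$$\min\{\tfrac12(Mx+c)^TD(Mx+c):\ x\ge0\}$$
with weights proportional to $D^{1/2}w$, at a parameter value proportional to $\beta$. These weights have $\ell=O(n^2)$.

Between consecutive extreme points of the swings, $\log x_1$ changes by at least $2\log2-\frac12\log2-6\alpha>0.9$. So the length of the first halving is at least $0.9N$. The last assertion follows by taking $k=n-1$. □

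We have not determined whether $\sqrt n/\bar\pi$ is attained, up to powers of $\ell$, by a QP for every weight vector. Nor have we determined the corresponding quantity for linear programming.
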